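# How Many Acknowledgments Must a Jammer Miss? A Sharp Deterrence Threshold for Control and Scheduling of Unstable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lu and Quevedo's game of control and scheduling under Denial-of-Service (DoS) attacks when the attacker misses each acknowledgment independently with probability $p$. The controller does not know which ones are missed. We assume that the plant has spectral radius $\rho>1$, that it can be stabilized in mean square under permanent attack, that the unattacked link has success probability $\lambda<1$, and that the attack-free problem has a unique optimal waiting threshold $T$. We prove that some finite attack price removes the entire cost of the attacker's presence if and only if
$$p>p^*=(\rho^2-1)\rho^{2(T-1)}(1-\lambda)^T/\lambda .$$
For $0<p<p^*$, the least guaranteed loss at a large attack price $c_a$ is $c_a^{-\beta}\exp\big((\vartheta+o(1))\sqrt{\ln c_a}\big)$, with explicit $\beta$ and $\vartheta$. The lower bound covers all causal controllers. It is matched by a deterministic schedule that imitates outages. In the same regime, every schedule that depends only on the holding time has a loss at least $c_a^{1-o(1)}$ times larger.

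## 1 Introduction

Wireless links expose a feedback loop to jamming, and the link protocol can tell the jammer when to act. If the plant is unstable, the value of a packet grows exponentially with the time since the last delivery. An attacker that listens to acknowledgments (ACKs) can therefore wait for a natural outage and spend its energy on prolonging it.

Stochastic games are a standard model of this conflict [2]. Lu and Quevedo [1] considered a controller that schedules its sensor against an attacker that pays for each attack and hears every ACK. They showed that control and scheduling separate, and that both players need only the holding time, i.e., the time since the last delivery. Wang *et al.* [3] obtained a separation result for power scheduling under independent, identically distributed attacks.

The works closest to ours concern remote estimation. Ding *et al.* formulated a Bayesian game in which the ACKs are hidden from the attacker [4], and a game in which the sensor manipulates the attacker's information [5]. The idea of misleading a jammer in this setting is due to these works. Our model of independent interceptions follows Tsiamis *et al.* [6], who found a threshold for keeping the plant state secret. To our knowledge, it has not been determined how much ACK leakage a control loop can tolerate, or what the loss is beyond that level.

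In this work, we determine how far the guarantee in [1] improves when the attacker misses a fraction $p$ of the ACKs. The game of [1] is the case $p=0$. For $p>0$, the attacker's belief depends on its own past attacks and on the controller's strategy. We avoid computing this belief. The upper bounds charge the damage of each outage to the first attack that the attacker would launch if it heard nothing further. The lower bounds use rare attacks that the controller cannot profitably anticipate.

Under Assumptions 1 and 2 below, the contribution is three-fold: (1) we find the exact miss probability $p^*$ above which a finite price deters the attacker, and extend the criterion to all finite memoryless eavesdropping channels; (2) for $p\le p^*$, we give matching asymptotic bounds on the loss as the attack price grows; (3) we show that the reduction to holding-time policies fails at large prices for every $0<p<p^*$.

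Section 2 describes the model, and Section 3 reduces it to a scheduling problem. Section 4 derives the threshold. Section 5 treats the loss below it. Section 6 gives examples, and Section 7 concludes.

## 2 Problem formulation

### 2.1 System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^{n_x}$ and independent white Gaussian noises of covariances $Q>0$ and $R>0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

In slot $k$, the controller chooses a transmission command $\nu_k\in\{0,1\}$ and the attacker simultaneously chooses $a_k\in\{0,1\}$. A transmission succeeds with probability $\lambda$ if $a_k=0$, and with probability $\lambda_a$ if $a_k=1$. With $\delta=\lambda-\lambda_a$, the delivery indicator is
$$\gamma_k=\nu_k\mathbf 1\{\zeta_k\le\lambda-\delta a_k\},$$
where the $\zeta_k$ are i.i.d. uniform on $[0,1]$. The controller then chooses $u_k$. A controller strategy $\pi$ may use all packets and delivery indicators received so far, together with a private random seed.

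Write $r=\rho(A)^2$, $\mu=1-\lambda$ and $\mu_a=1-\lambda_a$.

**Assumption 1.** $r>1$ and $1-1/r<\lambda_a<\lambda<1$.

The lower bound on $\lambda_a$ is the stability condition of [1]. It gives $\mu r<\mu_ar<1$.

### 2.2 State estimation

As in [1], the sensor knows the applied inputs and sends its Kalman estimate. The filter is in steady state, with error covariance $\bar P$. The controller's estimate $\hat x_k$ equals the sensor's estimate if $\gamma_k=1$, and equals $A\hat x_{k-1}+Bu_{k-1}$ otherwise. A packet is delivered in slot $-1$, and $u_{-1}=0$.

The holding time is $\tau_k=(1-\gamma_k)(\tau_{k-1}+1)$. A *cycle* consists of the slots after one delivery, up to and including the next. The position of slot $k$ in its cycle is
$$X_k=\tau_{k-1}+1 .$$

### 2.3 Model of the adversary

After slot $k$ the attacker observes
$$z_k=\gamma_k\xi_k,\qquad \mathbb P(\xi_k=0)=p=1-\mathbb P(\xi_k=1).$$
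The $\xi_k$ are i.i.d., and the controller does not observe them. An attack strategy $\sigma$ selects $a_k$ from $z_0,\dots,z_{k-1}$ and a private seed. All sources of randomness are mutually independent.

## 3 Co-design of control and scheduling

### 3.1 The game and the attack-free benchmark

For $W,U>0$, $c_s\ge0$ and $c_a>0$, the controller minimizes and the attacker maximizes
$$J(\pi,\sigma)=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{k=0}^{K-1}\big(x_k^\top Wx_k+u_k^\top Uu_k+c_s\nu_k-c_aa_k\big).$$
Let $S$ be the stabilizing solution of the control Riccati equation. Define
$$\Lambda=B^\top SB+U,\qquad F=\Lambda^{-1}B^\top SA,\qquad g_i=\operatorname{tr}\big(F^\top\Lambda F f^i(\bar P)\big),$$
where $f(P)=APA^\top+Q$. Without attacks, the schedule $\nu_k=\mathbf 1\{X_k\ge t\}$ gives $g_{\tau_k}+c_s\nu_k$ the long-run mean
$$V(t)=\frac{c_s/\lambda+\sum_{0\le i<t}g_i+\sum_{i\ge t}\mu^{i-t+1}g_i}{t-1+1/\lambda}.$$

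**Assumption 2.** $V$ has a unique minimizer $T$ over the positive integers.

A minimizer exists because $g_i\to\infty$ (Appendix A). Each $V(t)$ is affine in $c_s$ with a different slope, so Assumption 2 excludes at most countably many values of $c_s$. Both assumptions hold throughout.

The *nominal strategy* $\pi^\circ$ uses $u_k=-F\hat x_k$ and $\nu_k=\mathbf 1\{X_k\ge T\}$. Put $V_0=V(T)$ and $J_0=\operatorname{tr}(SQ)+V_0$. By Lemma 2 below, $J_0$ is the optimal attack-free cost. We study the lower and upper *losses*
$$L^-=\sup_\sigma\inf_\pi J-J_0,\qquad L^+=\inf_\pi\sup_\sigma J-J_0,$$
which satisfy $0\le L^-\le L^+$. We bound $L^-$ from below and $L^+$ from above, so we do not need the game to have a value.

Let $n_J$ be the size of the largest Jordan block of $A$ at an eigenvalue of modulus $\rho(A)$. Put
$$\kappa=2(n_J-1),\qquad \omega_i=i^\kappa r^i\quad(i\ge1).$$
We often use $\omega_{i+j-1}\le\omega_i\omega_j$ and $\sum_i\mu_a^i\omega_i<\infty$.

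The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants. Constants may depend on the plant, $W,U,\lambda,\lambda_a,c_s$ and $p$. They never depend on $c_a$, on time indices or on strategies.

**Lemma 1.** *There are numbers $D_0=0$ and $D_i>0$, $i\ge1$, such that*
$$D_{i-1}-g_{i-1}+V_0=\min\{D_i,\ c_s+\mu D_i\}.\tag{1}$$
*The first entry is strictly smaller for $i<T$, and the second is strictly smaller for $i\ge T$. With $\Delta_i=|c_s-\lambda D_i|$, we have $D_i\asymp\Delta_i\asymp1+g_i\asymp\omega_i$ for $i\ge1$.*

**Proof.** See Appendix A. ∎

In particular, $\Delta_{\min}=\inf_{i\ge1}\Delta_i>0$.

### 3.2 Separation of scheduling and control

Call slot $k$ a *deviation*, and write $d_k=1$, if $\nu_k\ne\mathbf 1\{X_k\ge T\}$. Otherwise put $d_k=0$. Define
$$e_k=\Delta_{X_k}d_k+a_k\big(\delta\nu_kD_{X_k}-c_a\big).$$
We call $\Delta_{X_k}d_k$ the *deviation cost* and $a_k\delta\nu_kD_{X_k}$ the *damage*.

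**Lemma 2.** *For all $\pi$ and $\sigma$,*
$$J(\pi,\sigma)-J_0\ge\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb Ee_k .$$
*If $\pi$ uses $u_k=-F\hat x_k$, then also*
$$J(\pi,\sigma)-J_0\le\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb Ee_k .$$

**Proof.** See Appendix B. ∎

Lemmas 1 and 2 are versions of known threshold and separation results [1,7,8]. We prove them because we need the gaps $\Delta_i$ and must allow arbitrary strategies.

## 4 The deterrence threshold

### 4.1 What silence reveals

Let $s\in[\mu,1]$ be the unique solution of
$$s^{T-1}(s-\mu)=p\lambda.\tag{2}$$
It increases with $p$, and it equals $\mu r$ exactly when $p$ equals
$$p^*=\frac{(r-1)r^{T-1}\mu^T}{\lambda}\in(0,1).$$
Define
$$\Phi_n=\sum_{i=1}^n(\mu/s)^i\omega_i .$$
Then $\Phi_\infty<\infty$ if and only if $p>p^*$.

Consider a window of slots, relabelled $1,\dots,n$. Let $N_k$ count the deliveries in slots $1,\dots,k-1$. If these slots are not attacked, then, given the deliveries, the attacker hears nothing in them with probability $p^{N_k}$. Here $0^0=1$.

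**Lemma 3.** *Under $\pi^\circ$ and without attacks, the following hold uniformly in the initial position $X_1=j$:*

(a) $\mathbb E\,p^{N_n}\asymp s^n$;

(b) $\mathbb E\,D_{X_n}\lesssim\omega_j$;

(c) $\mathbb E[p^{N_n}\nu_nD_{X_n}]\gtrsim s^n\Phi_n$ *for* $n\ge2T$.

*The constants can be chosen uniformly for $p\in[p^*,1]$.*

**Proof.** See Appendix C. ∎

### 4.2 An attack against every controller

The strategy $\sigma(n,\varepsilon)$ divides time into blocks of $n$ slots. If it hears no ACK in the first $n-1$ slots of a block, it attacks the last slot with probability $\varepsilon$. It attacks no other slot.

Within a block, put
$$\Gamma=\sum_{k=1}^n\Delta_{X_k}d_k,\qquad\mathcal E=\mathbb E\sum_{k=1}^ne_k,$$
and let $\mathcal D$ be the event that the block contains a deviation. An incomplete block contains no attack and contributes a nonnegative amount. Hence, by Lemma 2, a bound $\mathcal E\ge b$ for all blocks implies $J-J_0\ge b/n$.

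**Lemma 4.** *There are constants $C_1\ge1$ and $\varepsilon_0\in(0,1]$, uniform for $p\in[p^*,1]$, with the following property. For $n\ge2T$, $0<\varepsilon\le\varepsilon_0$, every $\pi$ and every block,*
$$\mathcal E\ge\tfrac12\mathbb E\Gamma+\varepsilon\big(s^n\Phi_n/C_1-c_a\mathbb E\,p^{N_n}\big).\tag{3}$$
*If in addition $\Phi_n\ge2C_1^2c_a$, then*
$$\mathcal E\ge\tfrac12\mathbb E\Gamma+\varepsilon c_a\big(s^n-\mathbb E[p^{N_n}\mathbf 1_{\mathcal D}]\big).\tag{4}$$

**Proof.** The variables $\xi_k$ of the block and the attacker's coin affect neither $\nu_1,\dots,\nu_n$ nor $X_1,\dots,X_n$. Therefore
$$\mathcal E=\mathbb E\Gamma+\varepsilon\,\mathbb E\big[p^{N_n}(\delta\nu_nD_{X_n}-c_a)\big].$$
Run a nominal, attack-free copy of the block with the same $X_1$ and the same $\zeta_k$. Mark its variables by $\circ$. The two copies agree until the first deviation.

Suppose the first deviation is in slot $k$. This event is independent of $\zeta_k,\zeta_{k+1},\dots$, and on it $X_k^\circ=X_k$. By Lemmas 3(b) and 1, the conditional mean of $D_{X_n^\circ}$ is then $\lesssim\Delta_{X_k}$. Thus $\mathbb E[D_{X_n^\circ}\mathbf 1_{\mathcal D}]\le C_0\mathbb E\Gamma$ for a constant $C_0\ge1$, and
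$$\mathbb E[p^{N_n}\nu_nD_{X_n}]\ge\mathbb E[p^{N_n^\circ}\nu_n^\circ D_{X_n^\circ}]-C_0\mathbb E\Gamma .$$
Lemma 3(c) gives (3) with $\varepsilon_0=1/(2C_0)$.

After enlarging $C_1$, the same coupling and Lemma 3(a) give
$$\mathbb E\,p^{N_n}\le C_1s^n+\mathbb E[p^{N_n}\mathbf 1_{\mathcal D}].$$
Substituting this into (3) proves (4). ∎

### 4.3 A controller against every attack

For integers $\ell,t\ge T$ and $m\ge0$, define $\pi(\ell,t,m)$ as follows.

- The input is $u_k=-F\hat x_k$.
- An *ordinary cycle* uses $\nu_k=\mathbf 1\{X_k\ge T\}$. The first cycle is ordinary.
- An ordinary cycle of length at least $\ell$ is followed by $m$ *decoy cycles*, which use $\nu_k=\mathbf 1\{X_k\ge t\}$. All other cycles are ordinary.

For $m=0$ this is $\pi^\circ$. Decoy cycles produce few ACKs. If the attacker misses all of them, it sees a long silence while the holding time stays moderate.

Let $\psi_n=\mathbb E\,p^{N_n}$ be the probability of $n-1$ silent slots under this strategy, starting with an ordinary cycle and without attacks. In that case each cycle length equals its threshold minus one, plus an independent geometric variable. Raising thresholds can therefore only delay deliveries, and Lemma 3(a) gives
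$$\psi_n\gtrsim s^n\quad\text{uniformly in }\ell,t,m.\tag{5}$$

**Lemma 5.** *There is a constant $C_2$, independent of $p,\ell,t,m$, with the following property. If $1\le\bar n\le\infty$ and*
$$C_2\Big(\sum_{i=1}^{\bar n}\frac{\mu^i\omega_i}{\psi_i}+m\omega_t\Big)\le c_a,\tag{6}$$
*then every $\sigma$ satisfies*
$$J(\pi(\ell,t,m),\sigma)-J_0\le C_2\Big(m\omega_t\mu^\ell+\sup_{i>\bar n}\mu^i\omega_i\Big).\tag{7}$$
*The supremum is zero when $\bar n=\infty$.*

**Proof.** Fix a horizon $K$ and condition on the attacker's seed. Suppress all attacks from slot $K$ onward, which does not change the first $K$ slots. Let $N^a$ be the total number of attacks. We bound the damage and deviation cost of all cycles that start before $K$.

*Ordinary cycles.* These contain no deviations. Suppose one starts in slot $b$. Let $b+I_b-1$ be the first slot, from $b$ onward, that the attacker would attack if it heard no further ACK. The variable $I_b\in\{1,2,\dots,\infty\}$ is determined before slot $b$.

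The attacker hears nothing until the cycle ends. Given the past and $I_b=i$, the cycle therefore suffers no attack before position $i$. It reaches a position $j\ge i$ with probability at most $\mu^{i-T}\mu_a^{j-i}$. Its conditional expected damage is at most
$$\sum_{j\ge i}\mu^{i-T}\mu_a^{j-i}\delta D_j\lesssim\mu^i\omega_i .$$
If $I_b=\infty$, the damage is zero.

On the other hand, the attack in slot $b+i-1$ is launched whenever the preceding $i-1$ slots are silent, *even if the cycle has already ended*. No attack takes place during this silence, so its conditional probability is $\psi_i$. Consequently,
$$\sum_{b<K}\mathbb P(\text{an ordinary cycle starts at }b,\ I_b=i)\le\sum_{b<K}\frac{\mathbb P(a_{b+i-1}=1)}{\psi_i}\le\frac{\mathbb EN^a}{\psi_i}.$$
We use this bound for $i\le\bar n$. For $i>\bar n$ we use the fact that at most $K$ cycles start before $K$. The expected damage in ordinary cycles is thus
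$$\lesssim\mathbb EN^a\sum_{i=1}^{\bar n}\frac{\mu^i\omega_i}{\psi_i}+K\sup_{i>\bar n}\mu^i\omega_i .$$

*Decoy cycles.* Under any attack, the conditional expected deviation cost plus damage of a decoy cycle is at most
$$\sum_{i=1}^{t-1}\Delta_i+\sum_{i\ge t}\mu_a^{i-t}\delta D_i\lesssim\omega_t .$$
At most $N^a$ of the ordinary cycles that trigger decoys contain an attack. The expected number of the others is at most $K\mu^{\ell-T}$. Decoys therefore contribute $\lesssim m\omega_t(\mathbb EN^a+K\mu^\ell)$.

For a suitable $C_2$, condition (6) ensures that the payment $c_a\mathbb EN^a$ covers all terms proportional to $\mathbb EN^a$. Average over the seed, divide by $K$, and apply Lemma 2. ∎

### 4.4 The threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(i) *If $p\le p^*$, then $L^->0$ for every attack price $c_a$.*

(ii) *There are constants $b_1,b_2>0$, independent of $p$ and $c_a$, such that the following holds for $p>p^*$. If $c_a<b_1(p-p^*)^{-(\kappa+1)}$, then $L^->0$. If $c_a\ge b_2(p-p^*)^{-(\kappa+1)}$, then $L^+=0$, and $\pi^\circ$ and the strategy of never attacking form a saddle point.*

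**Proof.** Suppose $2C_1^2c_a<\Phi_\infty$, and choose $n\ge2T$ with $\Phi_n\ge2C_1^2c_a$. We have
$$\mathbb E[p^{N_n}\mathbf 1_{\mathcal D}]\le\mathbb P(\mathcal D)\le\mathbb E\Gamma/\Delta_{\min}.$$
For any $0<\varepsilon\le\min\{\varepsilon_0,\Delta_{\min}/(2c_a)\}$, inequality (4) yields
$$L^-\ge\varepsilon c_as^n/n>0.\tag{8}$$
This proves (i), where $\Phi_\infty=\infty$.

For $p>p^*$, apply Lemma 5 with $m=0$ and $\bar n=\infty$. By (5), once $c_a$ exceeds a constant multiple of $\Phi_\infty$, we have $J(\pi^\circ,\sigma)\le J_0$ for all $\sigma$. Without attacks $e_k\ge0$, so every $\pi$ costs at least $J_0$. This gives the saddle point.

Finally, uniformly for $p\in(p^*,1]$,
$$\Phi_\infty\asymp(1-\mu r/s)^{-(\kappa+1)}\asymp(p-p^*)^{-(\kappa+1)},$$
because the left side of (2) has a positive continuous derivative on $[\mu,1]$. Together with (8), this proves (ii). ∎

**Remark 1.** Within Assumption 1, the threshold does not depend on the attack strength $\lambda_a$. The proof of Lemma 5 shows why. An outage is charged to its *first* attack, and until that attack it evolves on the unattacked link.

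The criterion also covers false detections and other forms of leakage.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose instead that the attacker privately observes $\gamma_k$ through a memoryless channel with output laws $P_0,P_1$ on a finite alphabet. Put*
$$p=\min\{P_1(z)/P_0(z):P_0(z)>0\}.$$
*Then $L^+=0$ at some finite attack price if and only if $p>p^*$.*

**Proof.** We can write $P_1=pP_0+(1-p)P'$ for a probability law $P'$. The attacker of Section 2.3 can simulate this channel by sampling from $P'$ when it hears an ACK, and from $P_0$ otherwise. Theorem 1(ii) therefore gives sufficiency.

For necessity, let $z^*$ attain the minimum. Trigger $\sigma(n,\varepsilon)$ when the first $n-1$ observations of a block all equal $z^*$. Given the deliveries, this has probability $P_0(z^*)^{n-1}p^{N_n}$. Hence (8) holds with $\varepsilon P_0(z^*)^{n-1}$ in place of $\varepsilon$. ∎

## 5 The loss below the threshold

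We return to the model of Section 2.3. For $0\le p<p^*$, define
$$\beta=\frac{\ln(1/s)}{\ln(\mu r/s)}>1 .$$
For $0<p<p^*$, also define
$$\theta=1-\frac{\ln s}{\ln\mu}\in(0,1),\qquad\vartheta=2\sqrt{\frac{\theta\,\ln r\,\ln(1/p)}{\ln(\mu r/s)}} .$$
We write $(\ln c_a)^{O(1)}$ for a factor lying between two fixed powers of $\ln c_a$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $p$, and let $c_a\to\infty$. The following statements hold for both $L=L^-$ and $L=L^+$.*

(i) *If $p=0$, then $L=c_a^{1-\beta}(\ln c_a)^{O(1)}$.*

(ii) *If $0<p<p^*$, then*
$$\ln L=-\beta\ln c_a+(\vartheta+o(1))\sqrt{\ln c_a}.$$

(iii) *If $p=p^*$, then $-\ln L\asymp c_a^{1/(\kappa+1)}$.*

*The upper bounds are attained by $\pi^\circ$ in (i) and (iii), and by a strategy $\pi(\ell,t,m)$ in (ii).*

**Proof.** Let $n(y)=\min\{n\ge2T:\Phi_n\ge y\}$. Fix a constant $b>0$, and let $n$ be $n(bc_a)$ or $n(bc_a)-1$. If $p<p^*$, then $\Phi_n\asymp n^\kappa(\mu r/s)^n$, so
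$$n=\frac{\ln c_a}{\ln(\mu r/s)}+O(\ln\ln c_a),\qquad s^n=c_a^{-\beta}(\ln c_a)^{O(1)},\qquad\mu^n\omega_n\asymp c_as^n.\tag{9}$$
If $p=p^*$, then $\Phi_n\asymp n^{\kappa+1}$, so $n\asymp c_a^{1/(\kappa+1)}$.

*Upper bounds.* Take $n=n(bc_a)-1$. By (5), we can fix $b$ so small that
$$C_2\sum_{i=1}^n\mu^i\omega_i/\psi_i\le c_a/2\tag{10}$$
for all $\ell,t,m$ and all large $c_a$. Lemma 5 with $m=0$ and $\bar n=n$ gives
$$\sup_\sigma J(\pi^\circ,\sigma)-J_0\lesssim\mu^n\omega_n.\tag{11}$$
This proves the upper bounds in (i) and (iii).

For (ii), take
$$m=n,\qquad t=\Big\lceil\sqrt{\theta n\ln(1/p)/\ln r}\,\Big\rceil,\qquad\bar n=\ell+mt,$$
where $\ell$ is the largest integer with
$$\mu^\ell\ge ns^np^{-\theta n/t}.$$
Since $s=\mu^{1-\theta}$, we have $\ell=(1-\theta)n-O(\sqrt n)$. In particular, $T\le\ell\le n$ for large $c_a$, and $(n-\ell)/t=\theta n/t+O(1)$.

An attack-free ordinary cycle has length at least $\ell$ with probability at least $\mu^\ell$. On that event the next $m$ cycles each have length at least $t$. Hence
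$$\psi_i\ge\mu^\ell p^{1+(i-\ell)/t}\qquad(\ell\le i\le\bar n).$$
As $\mu rp^{-1/t}\to\mu r<1$, it follows that
$$\sum_{i=n+1}^{\bar n}\frac{\mu^i\omega_i}{\psi_i}\lesssim\mu^n\omega_n\,\mu^{-\ell}p^{-\theta n/t}\le\frac{\mu^n\omega_n}{ns^n}=o(c_a).$$
Also, $m\omega_t=e^{O(\sqrt n)}=o(c_a)$. With (10), these estimates verify (6).

Since $\bar n\gtrsim n^{3/2}$, the supremum in (7) is $o(s^n)$. Therefore
$$L^+\le n^{O(1)}s^nr^tp^{-\theta n/t}\le n^{O(1)}s^n\exp\Big(2\sqrt{\theta n\ln r\ln(1/p)}\Big).$$
By (9), this is the upper bound in (ii).

*Lower bounds.* Now take $n=n(2C_1^2c_a)$, so that (4) applies, and write $N=N_n$. In case (iii), inequality (8) gives $L^-\gtrsim s^n/n$, as required.

In case (i), $s=\mu$ and $p^N=\mathbf 1\{N=0\}$. Suppose $N=0$ and the last deviation of the block is in slot $k$. Then $X_k\ge k$, and all slots from $\max\{k+1,T\}$ to $n-1$ contain failed transmissions. Thus
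$$\mathbb P(N=0,\mathcal D)\le\sum_{k=1}^n\mathbb P(d_k=1,X_k\ge k)\,\mu^{n-k-T}\lesssim\sum_{k=1}^n\mathbb E[\Delta_{X_k}d_k]\frac{\mu^{n-k}}{\omega_k}\lesssim\frac{\mathbb E\Gamma}{\omega_n}.$$
By (9), $\omega_n\asymp c_a$. A sufficiently small constant $\varepsilon$ in (4) therefore gives $L^-\gtrsim c_as^n/n$. This proves (i).

In case (ii), fix $\theta'\in(0,\theta)$ and put
$$y=2\sqrt{\theta'n\ln r\ln(1/p)}.$$
On $\mathcal D$, let $Y$ be the largest value of $X_k$ at a deviation in the block. Lemma 1 gives $r^Y\le C_3\Gamma$ for a constant $C_3$. We split $\mathcal D$ into two parts.

On the part where $r^Yp^{-N}\ge e^y$, we have $p^N\le C_3e^{-y}\Gamma$.

On the other part, $Y\ln r+N\ln(1/p)<y$. Thus $Y$ and $N$ are $O(\sqrt n)$, and the arithmetic–geometric mean inequality gives $YN\le\theta'n$. A slot without a transmission has $X_k\le\max\{Y,T\}$, and the first $n-1$ slots meet at most $N+1$ cycles. Hence at most
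$$(N+1)(Y+T)\le\theta'n+O(\sqrt n)$$
of these slots lack a transmission.

This part of $\mathcal D$ therefore requires at least $n'$ transmissions with at most $n''$ successes, for deterministic integers $n'=(1-\theta')n-O(\sqrt n)$ and $n''=O(\sqrt n)$. Under any causal schedule, the outcomes of successive unattacked transmissions are independent Bernoulli variables of mean $\lambda$. Its probability is thus at most
$$\sum_{j\le n''}\binom{n'}{j}\mu^{n'-j}\le\mu^{(1-\theta')n}e^{o(n)}=o(s^n).$$

Uniformly over strategies and blocks, we obtain
$$\mathbb E[p^N\mathbf 1_{\mathcal D}]\le C_3e^{-y}\mathbb E\Gamma+o(s^n).$$
Choose $\varepsilon=e^y/(2C_3c_a)$, which is below $\varepsilon_0$ for large $c_a$. Then (4) gives $L^-\gtrsim e^ys^n/n$. Apply (9), and then let $\theta'\uparrow\theta$. ∎

**Remark 2.** The function $\beta$ is continuous at $p=0$. The decay exponent of the loss therefore jumps by exactly one when the attacker starts to miss ACKs. The limits $p\to0$ and $c_a\to\infty$ do not commute.

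This gain cannot be obtained within the policy class of [1]. Call $\pi$ a *holding-time strategy* if it transmits with a probability $q(X_k)$, using a fresh independent coin in each slot. The function $q$ and the input law are arbitrary. Let $L^h$ be the infimum of $\sup_\sigma J-J_0$ over these strategies.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $0<p<p^*$. As $c_a\to\infty$,*
$$L^h=c_a^{1-\beta}(\ln c_a)^{O(1)},\qquad\text{and hence}\qquad L^h/L^+=c_a^{1-o(1)}.$$

**Proof.** See Appendix D. ∎

## 6 Examples

The plant simulated in [1] has $\rho(A)=1.2$ and $\lambda=0.95$. For any $\lambda_a\in(11/36,\,0.95)$,
$$p^*=\frac{0.022}{0.95}\,(0.072)^{T-1}.$$
This is about $2.3\times10^{-2}$ for $T=1$, $1.2\times10^{-4}$ for $T=3$, and $4.5\times10^{-8}$ for $T=6$. For every $c_s$ satisfying Assumption 2, an attacker that misses 3% of the ACKs is deterred at a finite price. An attacker that hears all of them causes a positive loss at every price.

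Next take a scalar plant with $A=2$, $\lambda=0.8$, $\lambda_a\in(0.75,0.8)$ and $c_s=0$. Then $T=1$, $s=0.2+0.8p$ and $p^*=0.75$. The table gives the losses for large $c_a$, with rounded constants and without logarithmic factors.

| $p$ | Best holding-time strategy | Best strategy |
|---|---|---|
| $0$ | $c_a^{-0.161}$ | $c_a^{-0.161}$ |
| $0.25$ | $c_a^{-0.322}$ | $c_a^{-1.322}e^{(2.19+o(1))\sqrt{\ln c_a}}$ |
| $0.75$ | $e^{-\Theta(c_a)}$ | $e^{-\Theta(c_a)}$ |
| $>0.75$ | $0$ | $0$ |

In the second row the controller gains by withholding transmissions, although they are free.

## 7 Conclusions

For unstable plants satisfying Assumptions 1 and 2, we have found the exact amount of ACK leakage that still permits deterrence at a finite price. With more leakage, no causal design avoids a loss, and we have determined its asymptotic size. The certainty-equivalent control law of [1] attains all of these bounds. Its holding-time scheduling structure is suboptimal at large prices whenever $0<p<p^*$.

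The rates are asymptotic in $c_a$ at fixed $p$, and we have not constructed exact equilibria for $0<p\le p^*$. Such equilibria, and interception errors with memory, remain to be studied.

## Appendix A. Proof of Lemma 1

Since $\bar P\le f(\bar P)$, the sequence $g_i$ is nondecreasing. The Jordan form gives $g_i\lesssim\omega_i$.

Let $\mathcal U$ be the sum of the complex generalized eigenspaces of $A$ for eigenvalues of modulus $\rho(A)$. If $v\in\mathcal U$ and $FA^lv=0$ for all $l$, then $A^lv=(A-BF)^lv\to0$, so $v=0$. Hence
$$\sum_{l=0}^{n_x-1}|FA^lv|^2\gtrsim|v|^2\qquad(v\in\mathcal U).$$
Choose a unit vector $v\in\mathcal U$ with $|A^iv|^2\asymp\omega_i$. Since $Q,\Lambda>0$, for $i>n_x$ we get
$$g_i\gtrsim\sum_{l<i}|FA^lv|^2\gtrsim|A^{i-n_x}v|^2\gtrsim\omega_i .$$

Put $G_i=\lambda\sum_{l\ge0}\mu^lg_{i+l}$. This sequence is increasing. It satisfies $G_i\ge g_i$, $G_i\asymp\omega_i$ for $i\ge1$, and
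$$G_{i-1}=\lambda g_{i-1}+\mu G_i.\tag{12}$$
Define
$$\Psi(t)=(t-1+1/\lambda)(V(t)-V_0)=\sum_{i=0}^{t-2}(g_i-V_0)+\frac{c_s+G_{t-1}-V_0}{\lambda}.$$
By (12), $\Psi(t+1)-\Psi(t)=G_t-V_0$. Assumption 2 thus gives $G_T>V_0$, and $G_{T-1}<V_0$ if $T\ge2$. Set
$$D_i=\sum_{l=0}^{i-1}(V_0-g_l)\quad(0\le i\le T-1),\qquad D_i=\frac{c_s+G_i-V_0}{\lambda}\quad(i\ge T-1).$$
The two expressions agree at $i=T-1$ because $\Psi(T)=0$.

For $1\le i<T$, we have $0<D_i\le D_{T-1}<c_s/\lambda$, and the left side of (1) equals $D_i$. For $i\ge T$, we have $\lambda D_i-c_s=G_i-V_0>0$, and by (12) the left side of (1) equals $c_s+\mu D_i$. The growth estimates follow from $G_i\asymp\omega_i$ and the positivity of $D_i$ and $\Delta_i$. ∎

## Appendix B. Proof of Lemma 2

We may assume $\mathbb E|u_k|^2<\infty$ for every $k$. This holds when $u_k=-F\hat x_k$, and $J=\infty$ if it fails. Write $|v|_\Lambda^2=v^\top\Lambda v$. Completion of squares gives
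$$\mathbb E\big[x_k^\top Wx_k+u_k^\top Uu_k+x_{k+1}^\top Sx_{k+1}-x_k^\top Sx_k\big]=\operatorname{tr}(SQ)+\mathbb E|u_k+Fx_k|_\Lambda^2 .$$

Consider the event $\{\tau_k=i\}$. This event, and the values of $u_k$ and $\hat x_k$ on it, are determined by the seeds, the sequences $\zeta$ and $\xi$, the initial estimate, and the filter innovations up to time $k-i$. On this event,
$$x_k-\hat x_k=A^i\tilde x_{k-i}+\sum_{l=0}^{i-1}A^lw_{k-1-l},$$
where $\tilde x$ is the sensor's filtering error. The right side is independent of all the variables just listed. It has mean zero and covariance $f^i(\bar P)$. Therefore
$$\mathbb E|u_k+Fx_k|_\Lambda^2=\mathbb E|u_k+F\hat x_k|_\Lambda^2+\mathbb Eg_{\tau_k},\qquad\mathbb Eg_{\tau_k}\lesssim\mathbb E|x_k|^2 .$$

Put $h_i=D_i-g_i$. By Lemma 1, $-V_0\le h_i\lesssim1+g_i$. Given the past and $(\nu_k,a_k)$, the mean of $D_{\tau_k}$ is $(1-\lambda\nu_k+\delta\nu_ka_k)D_{X_k}$. Equation (1) then yields
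$$\mathbb E\big[g_{\tau_k}+c_s\nu_k-c_aa_k+h_{\tau_k}-h_{\tau_{k-1}}\big]=V_0+\mathbb Ee_k .$$
Summing, the expected cost of the first $K$ slots equals
$$KJ_0+\sum_{k<K}\mathbb E\big[e_k+|u_k+F\hat x_k|_\Lambda^2\big]-\mathbb E\big[x_K^\top Sx_K+h_{\tau_{K-1}}\big]+O(1).$$
The last expectation is at least $-V_0$, which proves the upper bound.

For the lower bound, assume $J<\infty$. Since $W>0$, we have $\sum_{k<K}\mathbb E|x_k|^2=O(K)$. The last expectation is $\lesssim1+\mathbb E|x_K|^2+\mathbb E|x_{K-1}|^2$, so it is bounded along a subsequence. Passing to that subsequence proves the claim. ∎

## Appendix C. Proof of Lemma 3

(a) We use the exponential normalization familiar from renewal theory [9, Ch. XI]. Let
$$Z_k=p^{N_k}s^{\min\{X_k,T\}-k}.\tag{13}$$
If $X_k<T$, then $Z_{k+1}=Z_k$. If $X_k\ge T$, the conditional mean of $Z_{k+1}$ is
$$p^{N_k}s^{-k-1}(\mu s^T+p\lambda s)=Z_k$$
by (2). Thus $\mathbb EZ_n=Z_1$. Part (a) follows because $\mu^T\le s^{\min\{X_k,T\}}\le1$.

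(b) Either $X_n<n$ or $X_n=j+n-1$. We have $\mathbb P(X_n=i)\le\mu^{i-T}$ for $i<n$, and $\mathbb P(X_n=j+n-1)\le\mu^{n-T}$. Hence
$$\mathbb ED_{X_n}\lesssim\sum_i\mu^i\omega_i+\mu^n\omega_n\omega_j\lesssim\omega_j .$$

(c) If $p=0$, then $s=\mu$ and $\Phi_n\asymp\omega_n$. The event $N_n=0$ has probability at least $\mu^{n-1}$ and implies $X_n\ge n$, which suffices.

Let $p>0$. For $T\le i\le n-T$, put $k=n-i+1$. Consider the event that slot $k-1$ contains the only delivery among slots $k-T,\dots,n-1$. Given the earlier history, its probability is at least $\mu^{T-1}\lambda\mu^{i-T}$. On this event, $X_n=i$, $\nu_n=1$ and $N_n=N_{k-T}+1$. These events are disjoint, so part (a) gives
$$\mathbb E[p^{N_n}\nu_nD_{X_n}]\gtrsim p\,s^n\sum_{i=T}^{n-T}(\mu/s)^i\omega_i\gtrsim p\,s^n\Phi_n .$$
The last step holds because the ratios of consecutive terms are bounded above and away from zero. Since $s\in[\mu,1]$, the constants depend on $p$ only through the displayed factor $p$. This gives the stated uniformity. ∎

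## Appendix D. Proof of Theorem 3

The upper bound follows from (9) and (11), since $\pi^\circ$ is a holding-time strategy.

For the lower bound, let $n=n(bc_a)$, with a constant $b$ chosen below. By (9), it suffices to show that every holding-time strategy has worst-case loss at least $\varepsilon_0c_as^n/n$. We may therefore assume that this loss is at most $c_as^n$, which tends to zero.

*Step 1: deviations are rare.* Let $\alpha_i$ be the probability that an attack-free cycle reaches position $i$ and deviates there. Put $H=\sum_i\alpha_i\Delta_i$.

Suppose the attacker never attacks. Let $R_K$ be the expected number of cycles starting in the first $K$ slots, and let $B_K$ be the expected deviation cost in those slots. Every slot contains a transmission, is a deviation, or has position below $T$. Hence
$$K\le(T-1+1/\lambda)R_K+B_K/\Delta_{\min}.$$
By Lemma 2, $B_K\le2c_as^nK$ along a subsequence. For large $c_a$, we thus have $R_K\gtrsim K$ along it.

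For each fixed $I$, we also have $B_K\ge(R_K-I)\sum_{i\le I}\alpha_i\Delta_i$. Letting $K\to\infty$ along the subsequence, and then $I\to\infty$, gives
$$H\lesssim c_as^n.\tag{14}$$

*Step 2: silence remains rare.* Put $\chi=\max_{1\le i\le n}s^{-i}/\omega_i\le\max\{1,(rs)^{-n}\}$. Since $s>\mu$, relation (9) gives
$$n\chi c_as^n=O\big(n^{\kappa+1}\max\{(\mu r)^n,(\mu/s)^n\}\big)\longrightarrow0.\tag{15}$$

Consider a block of $\sigma(n,\varepsilon_0)$. Define $Z_k$ by (13), and put $Z^*=\max_{k\le n}\mathbb EZ_k<\infty$. We have $Z_1\le1$ and $Z_{k+1}\le s^{-T}Z_k$. In an unattacked slot without a deviation, $Z_k$ is preserved in conditional mean. Therefore, for $k<n$,
$$\mathbb EZ_{k+1}\le\mathbb EZ_k+s^{-T}\mathbb E[Z_kd_k].$$

On $\{N_k=0\}$ we have $X_k\ge k$, so $Z_kd_k\le s^{-k}d_k\lesssim\chi\Delta_{X_k}d_k$.

Otherwise $X_k=i<k$ for some $i$. The current cycle then began in slot $k-i+1$, and $Z_k\le s^{-i}Z_{k-i+1}$. A holding-time schedule restarts independently in every cycle, so this case contributes at most $s^{-i}\alpha_iZ^*$ to $\mathbb E[Z_kd_k]$. Summing over $i$ and $k$ gives
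$$Z^*\lesssim1+\chi\mathbb E\Gamma+n\chi HZ^* .$$
By (14) and (15), the last term can be absorbed for large $c_a$. Hence
$$\mathbb E\,p^{N_n}\le C_4s^n(1+\chi\mathbb E\Gamma),$$
with $C_4$ independent of $b$.

*Step 3: the attack is profitable.* Choose $b=C_1(C_4+1)$. Inequality (3) gives
$$\mathcal E\ge\big(\tfrac12-\varepsilon_0C_4\chi c_as^n\big)\mathbb E\Gamma+\varepsilon_0c_as^n\ge\varepsilon_0c_as^n$$
for large $c_a$, by (15). The loss is therefore at least $\varepsilon_0c_as^n/n$. The statement about $L^h/L^+$ follows from Theorem 2(ii). ∎

## References

[1] J. Lu and D. E. Quevedo. A jointly optimal design of control and scheduling in networked systems under denial-of-service attacks. arXiv:2103.05893, 2021.

[2] Y. Li, D. E. Quevedo, S. Dey, and L. Shi. SINR-based DoS attack on remote state estimation: A game-theoretic approach. *IEEE Transactions on Control of Network Systems*, 4(3), 2017.

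[3] S. Wang, Y. Gao, and S. Hirche. Optimal transmission power scheduling for networked control system under DoS attack. arXiv:2406.00540, 2024.

[4] K. Ding, X. Ren, D. E. Quevedo, S. Dey, and L. Shi. DoS attacks on remote state estimation with asymmetric information. *IEEE Transactions on Control of Network Systems*, 6(2), 2019.

[5] K. Ding, X. Ren, D. E. Quevedo, S. Dey, and L. Shi. Defensive deception against reactive jamming attacks in remote state estimation. *Automatica*, 113:108680, 2020.

[6] A. Tsiamis, K. Gatsis, and G. J. Pappas. State estimation with secrecy against eavesdroppers. arXiv:1612.04942, 2016.

[7] A. S. Leong, S. Dey, and D. E. Quevedo. Sensor scheduling in variance based event triggered estimation with packet drops. *IEEE Transactions on Automatic Control*, 62(4), 2017.

[8] V. Gupta, B. Hassibi, and R. M. Murray. Optimal LQG control across packet-dropping links. *Systems & Control Letters*, 56(6), 2007.

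[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
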